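# Local order-optimality of the Newton-GMRES method with the second Eisenstat–Walker forcing term for large systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Forcing terms are meant to save inner iterations in inexact Newton methods, yet their theory mostly concerns the order of the outer iteration. We prove that the Newton-GMRES method with the second Eisenstat–Walker forcing term is optimal up to an absolute factor, in inner and outer iterations simultaneously. The competitors are all deterministic and randomized methods that use only function values and Jacobian–vector products.

The comparison is in the worst case over all dimensions, for problems whose Jacobians stay within relative distance 1/100 of a matrix from a prescribed class. The class must be closed under orthogonal similarity and direct sums, and GMRES must converge uniformly on the admissible Jacobians. The bounds contain an additive start-up cost independent of the tolerance. For moduli of continuity other than Lipschitz or Hölder, the competitor must handle a modulus larger by at most one per cent. We express the complexity as an integral of GMRES iteration counts, and show that the other four forcing terms tested by Guo and Duff are not optimal in this sense.

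KEY WORDS: systems of nonlinear equations; inexact Newton methods; forcing terms; Jacobian-free Newton–Krylov methods; complexity lower bounds

## 1. INTRODUCTION

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with $n$ large. We wish to solve

$$F(x)=0. \tag{1}$$

An inexact Newton method [1] sets $x_{k+1}=x_k+d_k$, where an inner iteration supplies $d_k$ with

$$\|F(x_k)+F'(x_k)d_k\|\le\eta_k\|F(x_k)\|. \tag{2}$$

If the inner iteration is GMRES [2], the Jacobian enters only through products $F'(x)v$, and the method is called Jacobian-free [3, 4]. If it is the Hermitian/skew-Hermitian splitting (HSS) iteration [5], one obtains the Newton-HSS method studied by Guo and Duff [6].

The cost depends strongly on the forcing terms $\eta_k$. Small values spend inner iterations on an outdated linear model. Large values require many outer steps, each of which discards a Krylov space. Eisenstat and Walker [7] proposed the two standard adaptive choices and proved their local orders of convergence. Guo and Duff [6] added another and compared five choices by counting inner and outer iterations in experiments.

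Orders of convergence do not bound the total work, so two questions remain. Does some forcing term provably minimize this work? Could a method of a different kind, such as Broyden's method, Anderson acceleration [8] or a nonlinear Krylov method [9], do much better than all forcing terms?

We answer both questions for the local phase, in the dimension-independent worst case and up to constant factors. Let $\omega(r)\le1/100$ bound the relative deviation of the Jacobian from a matrix of a given class at points where $\|F(x)\|=r$. Let $N(\eta,\delta)$ be the number of GMRES steps that ensures a relative residual $\eta$ when this deviation is $\delta$. Then the complexity of reducing $\|F\|$ from $1$ to $\varepsilon$ is governed by

$$\int_\varepsilon^1\frac{N(\omega(r),\omega(r))}{\ln(1/\omega(r))}\,\frac{dr}{r}. \tag{3}$$

The second Eisenstat–Walker choice attains (3) without knowing the class or $\omega$. No Jacobian-free method improves on (3), even if it knows both. These statements hold under Assumption 2.1, up to an absolute factor and an additive term independent of $\varepsilon$. The lower bound enlarges $\omega$ by at most one per cent, which is unnecessary for Lipschitz and Hölder moduli.

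The closest earlier results concern linear systems. Near-optimality of Krylov methods on orthogonally invariant classes is due to Traub and Woźniakowski [10], Chou [11] and Nemirovsky [12]; see [13] for recent results on methods without transposes. For nonlinear problems, lower bounds and matching methods are known for particular classes, such as smooth convex minimization [14, 15] and the Gauss–Newton setting [16]. Quasi-optimal cost with respect to the number of unknowns is known for adaptive finite elements with contractive solvers [17]. We know of no earlier result that compares the total work of a forcing term with that of all Jacobian-free methods.

Our lower bound uses the chain and random rotation techniques of [18, 19]. Its reduction of arbitrary queries to Krylov spaces is related to that of [20]. The additional step is to nest arbitrary worst-case GMRES problems at decreasing scales, so that each is hidden until the preceding one is solved.

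Section 2 fixes the setting. Sections 3 and 4 prove the upper and lower bounds. Section 5 deduces optimality and compares the five forcing terms of [6].

## 2. PRELIMINARIES

Vector norms are Euclidean and operator norms are spectral. The letter $C$ denotes positive absolute constants. Arithmetic and Jacobian–vector products are exact. We write $f_k=\|F(x_k)\|$ and scale $F$ so that $f_0=1$.

**Algorithm NG** (*the Newton-GMRES method*)

1. Let $x_0$ and $\varepsilon\in(0,1/4)$ be given.
2. For $k=0,1,\dots$ until $f_k\le\varepsilon$ do:

   2.1. Choose $\eta_k\in(0,1)$.

   2.2. Apply unrestarted GMRES to $F'(x_k)d=-F(x_k)$, starting from zero. Stop at the first step $\ell_k$ whose iterate $d_k$ satisfies (2).

   2.3. Set $x_{k+1}=x_k+d_k$.

We denote the number of outer steps by $\mathrm{OT}$ and the total $\sum_k\ell_k$ by $\mathrm{IT}$. The forcing terms compared in [6] are listed next. The adaptive ones start with $\hat\eta_0=1/2$.

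*Choice 1* [7]. Set $\hat\eta_k=\bigl|f_k-\|F(x_{k-1})+F'(x_{k-1})d_{k-1}\|\bigr|/f_{k-1}$. With $\bar\rho=(1+\sqrt5)/2$, replace it by $\max\{\hat\eta_k,\eta_{k-1}^{\bar\rho}\}$ if $\eta_{k-1}^{\bar\rho}>0.1$.

*Choice 2* [7]. Set $\hat\eta_k=\lambda(f_k/f_{k-1})^\rho$. Replace it by $\max\{\hat\eta_k,\lambda\eta_{k-1}^\rho\}$ if $\lambda\eta_{k-1}^\rho>0.1$. We allow any $\lambda\in[1/2,1]$ and $\rho\in[3/2,2]$.

*Choices 3 and 4.* Set $\eta_k=0.1$ and $\eta_k=10^{-4}$, respectively.

*Choice 5* [6]. Use Choice 1 with denominator $f_k$.

In Choices 1, 2 and 5, $\hat\eta_k$ is capped at $0.9$. The final safeguard of [21] then gives

$$\eta_k=0.8\,\varepsilon/f_k\quad\text{if }\hat\eta_k\le2\varepsilon/f_k,\qquad \eta_k=\hat\eta_k\quad\text{otherwise}. \tag{4}$$

A *Jacobian class* is a nonempty set $\mathscr A$ of real nonsingular matrices that is closed under orthogonal similarity and direct sums. Examples are:

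- the positive-definite matrices with given bounds on their symmetric and skew-symmetric parts;
- the normal matrices with spectrum in a given set that excludes zero;
- the class generated by any one nonsingular matrix, however nonnormal.

Let $\mathcal K_m(J,b)=\operatorname{span}\{b,Jb,\dots,J^{m-1}b\}$, with $\mathcal K_0=\{0\}$. For $0<\eta<1$ and $0\le\delta<1$, let $N(\eta,\delta)$ be the least $m$ such that

$$\min_{d\in\mathcal K_m(J,b)}\|b-Jd\|\le\eta\|b\|\quad\text{for all }b\text{ and all }J=(I+E)A,\ A\in\mathscr A,\ \|E\|\le\delta .$$

Then $N\ge1$, and $N$ is nonincreasing in $\eta$ and nondecreasing in $\delta$. Multiplying residual polynomials gives

$$N(\eta\eta',\delta)\le N(\eta,\delta)+N(\eta',\delta). \tag{5}$$

**Assumption 2.1**

(A1) (THE INVARIANCE CONDITION) $\mathscr A$ is a Jacobian class.

(A2) (THE MODULUS CONDITION) The function $\omega:[0,\infty)\to[0,\infty)$ is nondecreasing, $\omega(r)/r$ is nonincreasing, and $\omega(r)=\omega_0\in(0,1/100]$ for $r\ge1$.

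(A3) (THE SOLVABILITY CONDITION) $N_0:=N(1/2,\omega_0)$ is finite.

The problem class $\mathscr F(\mathscr A,\omega)$ consists of all pairs $(F,x_0)$, in all dimensions, such that $F$ is continuously differentiable, $\|F(x_0)\|=1$, and for some $A\in\mathscr A$,

$$\|F'(x)A^{-1}-I\|\le\omega(\|F(x)\|)\quad\text{for all }x. \tag{6}$$

This is an affine contravariant condition in the sense of [22]. If $\omega(0)=0$, then $A$ is the Jacobian at the root.

To relate (6) to the usual hypotheses, let $F'$ be $L$-Lipschitz, $A=F'(x_*)$ and $\|A^{-1}\|\le\gamma$. For $\|x-x_*\|\le1/(\gamma L)$, the left side of (6) is at most $2\gamma^2L\|F(x)\|$. Thus $\omega_0$ plays the role of the Kantorovich quantity in [6]. A constant $\omega$ describes weakly nonlinear systems with an arbitrary starting point.

Put $T=\ln(1/\varepsilon)$ and

$$\tau(t)=\ln\frac1{\omega(e^{-t})},\qquad\tau_0=\tau(0),\qquad\nu(\sigma)=\frac{N(e^{-\sigma},e^{-\sigma})}{\sigma}\quad(\sigma\ge\tau_0).$$

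The function $\nu$ is measurable, because the worst residual after $m$ steps is monotone in $\delta$. Define

$$\mathscr W=\int_0^T\nu(\tau(t))\,dt,\qquad\mathscr P=\int_0^T\frac{dt}{\tau(t)}.$$

The integral $\mathscr W$ is (3).

**Lemma 2.2**

Under Assumption 2.1, the following hold.

(1) $\tau(t)\le\tau(t+s)\le\tau(t)+s$ for $s,t\ge0$.

(2) $N(e^{-s},\delta)\le(s+\sigma)\nu(\sigma)$ for $s>0$, $\sigma\ge\tau_0$ and $\delta\le e^{-\sigma}$.

(3) $\nu(\sigma')\le2\nu(\sigma)$ for $\sigma'\ge\sigma\ge\tau_0$, and $\nu(\tau_0)\le2N_0$.

*Proof*

Part (1) restates (A2). By (5), $N(e^{-s},\delta)\le\lceil s/\sigma\rceil\sigma\nu(\sigma)$, which gives part (2). Taking $s=\sigma'$ gives the first claim of part (3). Finally, $\tau_0\nu(\tau_0)\le\lceil\tau_0/\ln2\rceil N_0\le2\tau_0N_0$. □

A *Jacobian-free method* receives $n$ and $x_0$, makes queries of the form $F(x)$ or $F'(x)v$, and returns a point $\hat x$. The queries and the output are arbitrary measurable functions of the earlier answers and a random seed. The method may depend on $\mathscr A$, $\omega$ and $\varepsilon$, and its memory and other computations are free. Products with $F'(x)^\top$ are not available.

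The method *solves a class with budget $(p,q)$* if, on every problem of the class, it makes at most $q$ queries, at no more than $p$ distinct points $x$, and $\|F(\hat x)\|\le\varepsilon$ with probability at least $1/2$. Algorithm NG makes $\mathrm{IT}+\mathrm{OT}+1$ queries at $\mathrm{OT}+1$ points.

## 3. AN UPPER BOUND FOR THE NEWTON-GMRES METHOD

We begin with a single step.

**Lemma 3.1**

Let (A2) and (6) hold, and put $f=\|F(x)\|$. If $\|F(x)+F'(x)d\|\le\eta f$ with $\eta<1$, then

$$\|F(x+d)\|\le(\eta+5\omega(f))f .$$

*Proof*

We have $\|F'(x)d\|\le2f$, so $\|Ad\|\le2f/0.99\le2.03f$. For $s\in[0,1]$,

$$F(x+sd)=F(x)+sF'(x)d+\int_0^s\bigl(F'(x+ud)-F'(x)\bigr)A^{-1}Ad\,du .$$

The first two terms together have norm at most $f$. Since $\omega\le1/100$, it follows that $\|F(x+sd)\|\le1.05f$. By (A2), the integrand therefore has norm at most $2.05\,\omega(f)\cdot2.03f\le5\omega(f)f$. Take $s=1$. □

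**Theorem 3.2**

Under Assumption 2.1, Algorithm NG with Choice 2 terminates on every problem in $\mathscr F(\mathscr A,\omega)$, and

$$\mathrm{IT}\le70\,\mathscr W+C\tau_0N_0,\qquad \mathrm{OT}\le6\,\mathscr P+C\tau_0. \tag{7}$$

*Proof*

We shall charge the cost of each step to the progress made in the preceding one. Put

$$\omega_k=\omega(f_k),\qquad\theta_k=f_{k+1}/f_k,\qquad t_k=\ln(1/f_k),\qquad g_k=t_{k+1}-t_k.$$

Call step $k$ *nonfinal* if $f_{k+1}>\varepsilon$.

First, we examine the safeguards. If the first case of (4) occurs in a nonfinal step, then $\eta_k<0.8\theta_k$. Lemma 3.1 then gives $\theta_k\le25\omega_k$ and $\eta_k\le20\omega_k$. Hence every nonfinal step satisfies

$$\theta_k\le\max\{\hat\eta_k+5\omega_k,\,25\omega_k\},\qquad\eta_k\le\max\{\hat\eta_k,\,20\omega_k\}. \tag{8}$$

If $\hat\eta_k\le c$ with $0.2\le c\le0.5$, it follows that

$$\theta_k\le c+0.05,\qquad \eta_k\le c,\qquad \hat\eta_{k+1}\le(c+0.05)^{3/2}.$$

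Thus $\hat\eta_0,\dots,\hat\eta_3$ are at most $0.5$, $0.41$, $0.32$ and $0.23$, and $\hat\eta_k\le0.2$ for $k\ge4$. In particular, the cap $0.9$ never acts.

Nonfinal steps have $\theta_k\le0.55$, so the algorithm terminates. For $k\ge4$ they have $\theta_k\le1/4$ and $\eta_k\le0.2$. Since $0.2^{3/2}<0.1$, we obtain $\hat\eta_k=\lambda\theta_{k-1}^\rho$ for $k\ge5$.

For every executed step $k\ge1$, we also have $\eta_k\ge0.4\hat\eta_k\ge0.2\,\theta_{k-1}^2$. As $g_{k-1}\ge\ln(1/0.55)$, this gives

$$\ln(1/\eta_k)\le5g_{k-1}. \tag{9}$$

Second, we show that the progress per step becomes comparable to $\tau$. For nonfinal $k\ge5$, (8) gives

$$\theta_k\le\max\{1.25\,\theta_{k-1}^{3/2},\,25\omega_k\}\le\max\{\theta_{k-1}^{5/4},\,\omega_k^{1/5}\}. \tag{10}$$

For $k\ge4$, put $u_k=t_k-t_4$ and $\sigma_k=\tau(u_k)$, so that $\omega_k\le e^{-\sigma_k}$. For nonfinal $k\ge4$, put $z_k=g_k/\sigma_k$. Lemma 2.2(1) gives $\sigma_k\le(1+z_{k-1})\sigma_{k-1}$. Hence (10) yields

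$$z_k\ge\min\Bigl\{\frac15,\ \frac{5z_{k-1}}{4(1+z_{k-1})}\Bigr\}\qquad(k\ge5).$$

Once $z_k\ge1/5$, the same holds for all later nonfinal steps. The indices with $z_k<1/5$ therefore form an initial segment $\mathcal I$, possibly empty. On this segment $z_k$ grows by a factor of at least $25/24$ per step, so $\sum_{k\in\mathcal I}z_k\le5$. Consequently $\sigma_k\le e^5\tau_0$ on $\mathcal I$, and

$$\sum_{k\in\mathcal I}g_k\le5e^5\tau_0. \tag{11}$$

Finally, we sum the costs. By (6), $\ell_k\le N(\eta_k,\omega_k)$, and $t_k<T$ for every executed step. In particular, $\ell_0\le N_0$.

For $1\le k\le4$, put $g=g_{k-1}\le t_k$. Apply (9) and Lemma 2.2 with $\sigma=\tau(g)\le\tau_0+g$ to obtain

$$\ell_k\le(6g+\tau_0)\,\nu(\tau(g))\le12\,\mathscr W+4\tau_0N_0 .$$

For $k\ge5$ with $k-1\in\mathcal I$, we have $g_{k-1}\ge\ln4$ and

$$\ell_k\le\lceil5g_{k-1}/\ln2\rceil N_0\le8g_{k-1}N_0 .$$

By (11), there are at most $C\tau_0$ such steps, and they cost at most $C\tau_0N_0$ in total.

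For each remaining step, $\sigma_k\le\sigma_{k-1}+g_{k-1}\le6g_{k-1}$. By (9) and Lemma 2.2,

$$\ell_k\le11g_{k-1}\nu(\sigma_k)\le22\int_{u_{k-1}}^{u_k}\nu(\tau(t))\,dt,\qquad1\le6\int_{u_{k-1}}^{u_k}\frac{dt}{\tau(t)} .$$

These intervals lie in $[0,T]$ and do not overlap. Adding the estimates proves (7). □

*Note*: Every step has $\theta_k\le0.85$. The backtracking test used in [6], with parameter $10^{-4}$, therefore accepts every step, and Theorem 3.2 also holds with backtracking.

The proof applies to other inner solvers as well. Suppose that the symmetric part $H(x)$ of $F'(x)$ has spectrum in $[\gamma_1,\gamma_2]\subset(0,\infty)$ for all $x$. Put $\kappa=\gamma_2/\gamma_1$ and $\alpha=\sqrt{\gamma_1\gamma_2}$. The residual propagation matrix of HSS is similar, through $\alpha I+H(x)$, to a matrix of norm at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$; see [5]. Hence $N$ may be replaced by $\lceil\frac12\sqrt\kappa\ln(\sqrt\kappa/\eta)\rceil$. Under (A2) and (6), Newton-HSS with Choice 2 thus takes at most $C\sqrt\kappa\,\bigl(T+(\mathscr P+\tau_0)\ln(2\kappa)\bigr)$ inner steps. Since HSS uses the transpose, it is not covered by the lower bound below.

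## 4. A LOWER BOUND FOR JACOBIAN-FREE METHODS

The next lemma shows that the costs of suitably scaled linear problems add up within one nonlinear problem.

**Lemma 4.1**

Let Assumption 2.1 hold and let $\xi_1,\dots,\xi_B\in(0,1)$. Starting from $\beta_1=1$, define

$$a_j=\xi_j\beta_j,\qquad\delta_j=\omega(\omega_0^3a_j),\qquad\beta_{j+1}=\omega_0^4\delta_ja_j . \tag{12}$$

Suppose that $\varepsilon\le a_B/8$ and that a Jacobian-free method solves $\mathscr F(\mathscr A,(1+\omega_0)\omega)$ with budget $(p,q)$. Then

$$q\ge\sum_{j=1}^BN(\xi_j,\delta_j),\qquad p\ge B .$$

*Proof*

Put $m_j=N(\xi_j,\delta_j)$, which is finite by (A3) and (5). By minimality, there are $A_j\in\mathscr A$ of some order $n_j$, a matrix $E_j$ with $\|E_j\|\le\delta_j$, and a unit vector $b_j$ such that $J_j=(I+E_j)A_j$ satisfies

$$\|J_jz-\beta_jb_j\|>a_j\quad\text{for all }z\in\mathcal K_{m_j-1}(J_j,b_j). \tag{13}$$

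*First, we construct the map.* Put $\bar n=\sum_jn_j$ and $D=3(2q+1)\bar n$, and fix a unit vector $e\in\mathbb R^D$. The unknown is a matrix $X\in\mathbb R^{\bar n\times D}$, regarded as a vector with the Frobenius norm. Its row blocks are $X_j\in\mathbb R^{n_j\times D}$.

Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$ and $0\le\chi'\le2$. Put $c_\chi=\int_0^2(1-\chi)\le2$. For $R>0$ and $r=\omega_0R/16$, define

$$\varphi(s)=\int_0^s\chi(u/r)\,du+c_\chi r\,\chi(2s/R),\qquad h_R(Y)=\varphi(\|Y\|)\frac{Y}{\|Y\|},\qquad h_R(0)=0 .$$

We have $0\le\varphi(s)\le s$ and $0\le\varphi'\le1+8r/R$. The derivative $h_R'(Y)$ is symmetric, with eigenvalues $\varphi'(s)$ and $\varphi(s)/s$, where $s=\|Y\|$. Thus $h_R$ is smooth and

$$h_R(Y)=0\ \text{ if }\|Y\|\le r,\qquad h_R(Y)=Y\ \text{ if }\|Y\|\ge R,\qquad\|h_R'\|\le1+\omega_0/2. \tag{14}$$

Set $R_j=a_j/4$ and $r_j=\omega_0a_j/64$. Define $F(X)=G(Y)$ by

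$$
\begin{aligned}
Y_j&=A_j\bigl(X_j-\beta_jJ_j^{-1}b_je^\top\bigr),\\
G_j(Y)&=Y_j+E_jh_{R_j}(Y_j)+\zeta_{j-1}\,\beta_jb_je^\top,
\end{aligned} \tag{15}
$$

where $\zeta_0=0$ and $\zeta_j=\chi(\|Y_j\|/r_j)$. The linear part $A$ of the map $X\mapsto Y$ is a direct sum of $D$ copies of $A_1\oplus\dots\oplus A_B$. Hence $A\in\mathscr A$ and $F'(X)A^{-1}=G'(Y)$.

The operator $G'(Y)-I$ is the sum of a block diagonal and a block subdiagonal operator. Its $j$th block column vanishes unless $\|Y_j\|>r_j$. In that column, the diagonal block has norm at most $(1+\omega_0/2)\delta_j$. The subdiagonal block has norm at most

$$2\beta_{j+1}/r_j=128\,\omega_0^3\delta_j\le\omega_0\delta_j/2 .$$

Since $\omega_0^3a_j\le r_j/2$, we obtain

$$\|G'(Y)-I\|\le(1+\omega_0)\,\omega(\|Y\|/2)<1/2 .$$

As $G(0)=0$, this implies $\|G(Y)\|\ge\|Y\|/2$. So $F$ satisfies (6) with modulus $(1+\omega_0)\omega$.

*Second, we determine what a query can reveal.* Put $i_j=m_1+\dots+m_j$, with $i_0=0$, and $M=i_B$. For $i=i_{j-1}+m$ with $0\le m<m_j$, let

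$$S_i=\mathbb R^{n_1}\oplus\dots\oplus\mathbb R^{n_{j-1}}\oplus\mathcal K_m(J_j,b_j)\oplus\{0\}\oplus\dots\oplus\{0\},$$

and let $S_M=\mathbb R^{\bar n}$. Let $\Gamma\subset\mathbb R^D$ be any subspace with $\operatorname{dist}(e,\Gamma)\ge1/2$. Define the increasing subspaces

$$\mathcal S_i=\{ze^\top+Z:\ z\in S_i,\ \text{every row of }Z\text{ lies in }\Gamma\}.$$

Take $X=ze^\top+Z\in\mathcal S_i$ with $i_{j-1}\le i<i_j$. For $l\ge j$,

$$(I+E_l)Y_l=(J_lz_l-\beta_lb_l)e^\top+J_lZ_l .$$

Projecting the rows onto $\Gamma^\perp$ removes the last term. By (13), the right side therefore has norm greater than $a_l/2$. Hence $\|Y_l\|>R_l$ for every $l\ge j$. In particular,

$$\|F(X)\|\ge\|Y_B\|/2>a_B/8\ge\varepsilon\qquad(X\in\mathcal S_{M-1}). \tag{16}$$

Moreover, in a neighbourhood of $X$, (15) reduces to

$$F_j(X)=J_jX_j-(1-\zeta_{j-1})\beta_jb_je^\top,\qquad F_l(X)=J_lX_l\quad(l>j). \tag{17}$$

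Taking $X=0$ shows that $\|F(0)\|=1$.

For $l<j$, the block $F_l(X)$ is a linear combination of $Y_l$, $E_lY_l$ and $b_le^\top$. Its derivative in a direction $V$ is a linear combination of these matrices, $A_lV_l$ and $E_lA_lV_l$. If $V\in\mathcal S_M$, all their rows lie in $\Gamma+\operatorname{span}\{e\}$. Together with (17), this proves

$$X,V\in\mathcal S_i,\ i<M\quad\Longrightarrow\quad F(X),\,F'(X)V\in\mathcal S_{i+1}, \tag{18}$$

$$X\in\mathcal S_{i_{j-1}},\ V\in\mathcal S_{i_l},\ l\ge j\quad\Longrightarrow\quad F(X),\,F'(X)V\in\mathcal S_{i_l}. \tag{19}$$

*Finally, we rotate the problem.* Let $U$ be a Haar-distributed orthogonal transformation of the whole space $\mathbb R^{\bar nD}$, independent of the seed. Run the method on

$$F_U(x)=UF(U^\top x),\qquad x_0=0.$$

Every such problem belongs to $\mathscr F(\mathscr A,(1+\omega_0)\omega)$. A query requires at most two applications of $U^\top$ and one of $U$. We apply $U^\top$ once more to the output.

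We may sample $U$ as it is needed. Suppose that it has been revealed on a subspace $\mathcal V$, initially $\{0\}$. Conditional on the history, its restriction to $\mathcal V^\perp$ is a uniformly distributed isometry onto $(U\mathcal V)^\perp$. This follows by induction from the invariance of Haar measure, because each vector to be transformed is determined by the history.

Thus, if $U^\top$ is needed on a unit vector orthogonal to $U\mathcal V$, its value can be taken to be the normalized projection onto $\mathcal V^\perp$ of a fresh standard Gaussian matrix. This enlarges $\mathcal V$ by the span of that matrix. Applying $U$ to a vector enlarges $\mathcal V$ by the span of that vector.

At most $2q+1$ Gaussian matrices are used for the applications of $U^\top$. Draw them in advance, and let $\Gamma$ be the span of all their rows. The distribution of $\Gamma$ is rotation invariant, and $\dim\Gamma\le D/3$. Hence the squared norm of the projection of $e$ onto $\Gamma$ has mean at most $1/3$. By Markov's inequality, $\operatorname{dist}(e,\Gamma)\ge1/2$ with probability at least $5/9$.

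Assume that this event occurs. All the Gaussian matrices lie in $\mathcal S_0$. By (18) and induction, $\mathcal V\subset\mathcal S_i$ after $i\le M$ queries.

Similarly, $\mathcal V\subset\mathcal S_{i_l}$ as long as only $l\le B$ distinct points have been used. Indeed, the $j$th point is selected while $\mathcal V\subset\mathcal S_{i_{j-1}}$, so its image under $U^\top$ lies in that space. Then (19) applies to every query made at this point, including later ones.

If $q<M$ or $p<B$, it follows that $U^\top\hat x\in\mathcal S_{M-1}$, and the method fails by (16). Its success probability, averaged over $U$, is then at most $4/9$. For some $U$ it is below $1/2$, a contradiction. □

**Theorem 4.2**

Let Assumption 2.1 hold. If a Jacobian-free method solves $\mathscr F(\mathscr A,(1+\omega_0)\omega)$ with budget $(p,q)$, then

$$\mathscr W\le84\,q+16\,\tau_0N_0,\qquad\mathscr P\le6p+4 . \tag{20}$$

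*Proof*

In (12), choose $\xi_1=\omega_0$ and $\xi_{j+1}=\delta_j$. Put $v_j=-\ln(\omega_0^3a_j)$, so that $\delta_j=e^{-\tau(v_j)}$. Then

$$v_1=4\tau_0,\qquad v_{j+1}=v_j+2\tau(v_j)+4\tau_0\le v_j+6\tau(v_j).$$

Lemma 2.2(1) gives $\tau(v_1)\le5\tau_0$ and $\tau(v_{j+1})\le7\tau(v_j)$. Hence $\xi_j^7\le\delta_j$. By Lemma 2.2(3) and (5),

$$\int_{v_j}^{v_{j+1}}\nu(\tau(t))\,dt\le12N(\delta_j,\delta_j)\le84N(\xi_j,\delta_j),\qquad\int_{v_j}^{v_{j+1}}\frac{dt}{\tau(t)}\le6 .$$

The corresponding integrals over $[0,v_1]$ are at most $16\tau_0N_0$ and $4$. This proves (20) if $T<v_1$.

Otherwise choose $B$ with $v_B\le T<v_{B+1}$. Then $\varepsilon\le\omega_0^3a_B\le a_B/8$. Sum the estimates over $j\le B$ and apply Lemma 4.1. □

*Note*: The maps (15) are infinitely differentiable. Differentiating twice gives $\|G''\|\le C\max_j\delta_j/r_j$, which is at most $C\omega_0^3$ when $\omega(r)=\omega_0\min\{r,1\}$. In that case $F'$ is globally Lipschitz, with constant at most $C\omega_0^3\|A\|^2$.

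## 5. OPTIMALITY AND COMPARISON OF THE FORCING TERMS

Combining the two bounds gives the main result.

**Theorem 5.1**

Let Assumption 2.1 hold. Let $\mathrm{IT}$ and $\mathrm{OT}$ refer to Algorithm NG with Choice 2 on any problem in $\mathscr F(\mathscr A,\omega)$.

(1) If some Jacobian-free method solves $\mathscr F(\mathscr A,(1+\omega_0)\omega)$ with budget $(p,q)$, then

$$\mathrm{IT}\le C(q+\tau_0N_0),\qquad\mathrm{OT}\le C(p+\tau_0).$$

(2) Let $\omega(r)=\omega_0\min\{r,1\}^\mu$ with $0<\mu\le1$. If some Jacobian-free method solves the same class $\mathscr F(\mathscr A,\omega)$ with budget $(p,q)$, then

$$\mathrm{IT}\le C\bigl(q+(\tau_0+\mu^{-1})N_0\bigr),\qquad\mathrm{OT}\le C(p+\tau_0+\mu^{-1}).$$

*Proof*

Part (1) follows from (7) and (20).

For part (2), apply Theorem 4.2 to $\tilde\omega=\omega/2$. This is possible because $(1+\tilde\omega_0)\tilde\omega\le\omega$. We have $\tilde\tau(t)=\tau(t+\mu^{-1}\ln2)$, so Lemma 2.2 gives

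$$\mathscr W\le\tilde{\mathscr W}+3N_0/\mu,\qquad\mathscr P\le\tilde{\mathscr P}+1/\mu .$$

Since $\tilde\tau_0\le2\tau_0$ and $\tilde N_0\le N_0$, the claim follows from (7). □

Both inequalities hold against the same competitor. The conclusion therefore does not depend on the relative prices of an outer step and an inner step.

In the Lipschitz case, the complexity can be expressed through the linear problem at the root alone. Put $N_*(s)=N(e^{-s},0)$. Let $q(\varepsilon)$ be the least number of queries with which a Jacobian-free method solves $\mathscr F(\mathscr A,\omega)$.

**Corollary 5.2**

Let Assumption 2.1 hold with $\omega(r)=\omega_0\min\{r,1\}$. Suppose that $\|A\|\le\beta$ and $\|A^{-1}\|\le\gamma$ for all $A\in\mathscr A$. Then, for all sufficiently small $\varepsilon$,

$$\frac1C\int_1^{T}N_*(s)\frac{ds}s\le q(\varepsilon)\le C\int_1^{T}N_*(s)\frac{ds}s. \tag{21}$$

Algorithm NG with Choice 2 attains the upper bound. For any fixed $L>0$ and sufficiently small $\varepsilon$, the lower bound also holds on the subclass of infinitely differentiable maps with $L$-Lipschitz Jacobian.

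*Proof*

We first show that, for all large $\sigma$,

$$N_*(\sigma)\le N(e^{-\sigma},e^{-\sigma})\le3N_*(\sigma). \tag{22}$$

The first inequality follows from monotonicity.

For the second, let $A\in\mathscr A$, $\|b\|=1$ and $J=(I+E)A$ with $\|E\|\le e^{-\sigma}$. For $s>\ln2$, choose a real polynomial $P(z)=\prod_i(1-z/z_i)$ of degree at most $m=N_*(s)$ with $\|P(A)b\|\le e^{-s}$.

If $|z_i|\le1/(2\gamma)$, then $\|(I-A/z_i)^{-1}\|\le1$. Deleting all such factors keeps $P$ real and does not increase $\|P(A)b\|$. Each remaining factor has norm at most $\Lambda=1+4\beta\gamma$ at both $A$ and $J$, and its two values differ by at most $\Lambda e^{-\sigma}$. Hence

$$\|P(J)b\|\le e^{-s}+(2\Lambda)^me^{-\sigma}.$$

If $N_*(s)\ln(2\Lambda)\le\sigma-s$, the right side is at most $2e^{-s}$. Then (5) gives

$$N(e^{-\sigma},e^{-\sigma})\le\Bigl\lceil\frac\sigma{s-\ln2}\Bigr\rceil N_*(s).$$

Since $N_*$ is nondecreasing and subadditive, $N_*(s)/s$ converges to its infimum $c_*$ as $s\to\infty$. If $c_*=0$, take $s=\sigma/2$; the bound is at most $3N_*(\sigma)$ for large $\sigma$. If $c_*>0$, take $s=\sqrt\sigma$; the bound is $(1+o(1))c_*\sigma\le3N_*(\sigma)$. In both cases the condition on $s$ holds for large $\sigma$. This proves (22).

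Here $\tau(t)=\tau_0+t$. Let $I_T$ denote the integral in (21). By (22) and the boundedness of $\nu$,

$$I_T-O(1)\le\mathscr W\le3I_T+O(1),$$

where the $O(1)$ terms are independent of $\varepsilon$. Since $I_T\ge\ln T\to\infty$, Theorem 3.2 gives the upper bound.

The same estimate of $\mathscr W$ holds for every smaller value of $\omega_0$. Apply Theorem 4.2 with a value at most $\omega_0/2$ to obtain the lower bound. By the Note in Section 4, this value can be chosen so that the maps in its proof have $L$-Lipschitz Jacobians. □

Thus, if $N_*(s)$ grows like a positive power of $s$, the nonlinear problem costs a constant multiple of one linear solve. If GMRES terminates after a fixed number of steps, a factor $\ln\ln(1/\varepsilon)$ is unavoidable. In this case we can determine the leading constant.

**Corollary 5.3**

In Corollary 5.2, let $\mathscr A$ be generated by one matrix whose minimal polynomial has degree $m$. Then

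$$q(\varepsilon)=m\log_2\ln(1/\varepsilon)+O(1),$$

where the $O(1)$ term depends on the matrix and on $\omega_0$.

*Proof*

Some vector is annihilated by no nonzero polynomial in this matrix of degree less than $m$. Hence $N(\xi,0)\ge m$ for some $\xi\in(0,1)$. Apply Lemma 4.1 to $\omega/2$ with all $\xi_j=\xi$. Then $a_{j+1}=ca_j^2$ for a fixed $c\in(0,1)$, so we may take $B=\log_2T-O(1)$. This gives the lower bound.

For the upper bound, write the normalized minimal polynomial as $P(z)=1-zQ(z)$. The step $d=-Q(F'(x))F(x)$ takes $m$ queries. Since $P(A)=0$, its relative linear residual is at most $\|P(F'(x))\|=O(\|F(x)\|)$. After a bounded number of queries by Algorithm NG, these steps converge quadratically by Lemma 3.1, uniformly over the class. □

It remains to examine the other forcing terms.

**Proposition 5.4**

Let $\omega(r)=\min\{r,1\}/100$. For each of the following statements, there is a class $\mathscr A$ of positive-definite matrices satisfying Assumption 2.1 for which it holds, in the worst case over $\mathscr F(\mathscr A,\omega)$ as $\varepsilon\to0$.

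(1) Choices 1 and 5 need $\Omega(\ln(1/\varepsilon))$ inner iterations, whereas Choice 2 needs $O(\ln\ln(1/\varepsilon))$.

(2) Every constant forcing term in $(0,1)$ needs $\Omega(\ln(1/\varepsilon))$ outer iterations, whereas Choice 2 needs $O(\ln\ln(1/\varepsilon))$.

Hence Theorem 5.1(2) fails for Choices 1, 3, 4 and 5.

*Proof*

Let $n>T$ be a multiple of $7$, and let $0<c\le1/2$. Let $W$ be the weighted lower shift of order $n$ whose every seventh weight is $c$ and whose other weights are $1/2$. Put $J=I-W$, and let $\pi_i$ be the product of the first $i$ weights.

If $P(0)=1$ and $\deg P\le m<n$, then $P(J)e_1=\sum_{i=0}^mc_i\pi_ie_{i+1}$ with $\sum_ic_i=1$. The Cauchy–Schwarz inequality gives

$$\|P(J)e_1\|\ge\pi_m/\sqrt{m+1}\ge(c/2)^m. \tag{23}$$

So $\|P(J)e_1\|\le\varepsilon$ requires $\deg P\ge T/\ln(2/c)$. On the other hand, $\|W\|\le1/2$, so $m$ GMRES steps multiply any residual norm by at most $2^{-m}$.

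For part (2), take $\mathscr A=\{A:\|I-A\|\le1/2\}$, for which $N_0\le2$. Take $c=1/2$, $F(x)=Jx-e_1$ and $x_0=0$. With a constant forcing term $\eta$, each outer step has at most $\lceil\log_2(1/\eta)\rceil$ inner steps. By (23), $\mathrm{OT}=\Omega(T)$. For Choice 2, use Theorem 3.2 with $\mathscr P=\ln(1+T/\tau_0)$.

For part (1), let $\mathscr A$ be generated by $I-Z/2$, where $Z$ is the lower shift of order $7$. Again $N_0\le2$.Let $A\in\mathscr A$ be obtained from $J$ by replacing every seventh weight by zero. Then $E=(J-A)A^{-1}$ has norm at most $2c$. Put $R=1/200$ and $r=\omega_0R/16$, and fix $c=\omega(r/2)/3$. Define

$$F(x)=y+Eh_R(y),\qquad y=A(x-J^{-1}e_1),\qquad x_0=0 .$$

By (14), this problem lies in $\mathscr F(\mathscr A,\omega)$, and $F(x)=Jx-e_1$ wherever $\|y\|\ge R$. By (23), every $x\in\mathcal K_6(J,e_1)$ has

$$\|y\|\ge\frac{2^{-6}}{1.01\sqrt7}>R .$$

While the iterates remain in this space, the numerator in Choices 1 and 5 is zero. For small $\varepsilon$, the safeguard gives $\eta_0=0.5$, $\eta_1\approx0.326$ and $\eta_2\approx0.163$. These steps take at most $1$, $2$ and $3$ inner iterations, so $x_1,x_2,x_3$ do remain in $\mathcal K_6(J,e_1)$.

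Since $\eta_2^{\bar\rho}<0.1$, we then have $\hat\eta_3=0$, and (4) gives $\eta_3=0.8\varepsilon/f_3$. The next inner iteration uses the matrix $J$ until the linear residual is below $\varepsilon$. By (23), $\mathrm{IT}=\Omega(T)$. As $N_*\le7$, Corollary 5.2 gives $\mathrm{IT}=O(\ln T)$ for Choice 2. □

*Remark*

Choices 1 and 5 can read one accurate linear prediction as permission to solve to full accuracy with the current Jacobian. Choice 2 never asks for more than a fixed multiple of the digits just gained, as (9) shows. This is a worst-case distinction, and it does not conflict with the good performance of Choice 5 in the experiments of [6].

## 6. CONCLUSIONS

Under Assumption 2.1, we have bounded the Jacobian-free complexity of a nonlinear system above and below by the same integral of GMRES iteration counts. With the second Eisenstat–Walker forcing term, Newton-GMRES is within an absolute factor of the best worst-case numbers of queries and evaluation points, apart from an additive start-up cost. For Lipschitz and Hölder moduli the comparison is on the same problem class. For other moduli it involves an enlargement by at most one per cent. Of the five forcing terms compared in [6], only Choice 2 has this property.

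We have not optimized the constants. The results do not cover the globalization phase or methods that use transposes or matrix entries. They also leave room for gains from recycling or quasi-Newton updates in a fixed dimension.
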